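\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\NI}{\mathrel{|\mkern-3mu{\sim}}}
\newcommand{\notNI}{\mathrel{|\mkern-3mu{\not\sim}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\true}{\mathbf{true}}
\newcommand{\false}{\mathbf{false}}
\newcommand{\rk}{\operatorname{rk}}

\title{How does a rational relation rank its worlds?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lehmann and Magidor proved that the rational consequence relations on a
propositional language are the relations defined by ranked models, and that
finite models suffice when there are finitely many variables. This paper
gives a short proof, for languages of any cardinality. A world is ranked by
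the set of disjuncts of the formulas for which it is normal, and one
inclusion between such sets yields both smoothness and the representation.
We also give a short proof of their theorem that every admissible knowledge
base, finite or infinite, has a rational closure determined by the ranks of
formulas. An appendix derives their non-standard probabilistic
representation, for countable languages and relations that do not infer
falsity from truth.
\end{abstract}

\section{Introduction}

\subsection{Background}

A defeasible inference may be described by the rules it obeys or by the
situations the reasoner regards as most normal. Kraus, Lehmann and
Magidor~\cite{KLM} developed both descriptions for preferential reasoning.
Lehmann and Magidor~\cite{LM} then showed that one more rule, Rational
Monotonicity, corresponds exactly to arranging the situations in totally
ordered levels. On this representation theorem they built the theory of
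rational closure, which selects one rational relation among those that
extend a given knowledge base.

With finitely many variables one can find the levels by removing the most
normal worlds again and again. This fails in general, since some rational
relations have no well-founded model~\cite{LM}. The general proofs we know
first extract from the consequence relation an ordering of formulas or of
worlds, and then establish its order-theoretic properties.

We shall instead write down the rank of each world. It is a set of formulas,
and larger sets mean more normal worlds. The only thing to check is that,
among the states satisfying $\alpha$, the largest set belongs precisely to
the worlds normal for $\alpha$. The completeness proof invokes each of the
rules Or, Cautious Monotonicity and Rational Monotonicity once.

All three theorems below are due to Lehmann and Magidor; the contribution
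lies in the proofs. No result of~\cite{KLM} or~\cite{LM} is assumed. The
body of the paper uses only propositional compactness and elementary set
theory.

\subsection{Plan of this paper}

Section~\ref{sec:rel} recalls the rules and draws from them one lemma about
normal worlds. Section~\ref{sec:rep} proves the representation theorem
(Theorem~5 in the arXiv version of~\cite{LM}), which is our main object, and
compares the proof with its predecessors. Section~\ref{sec:clos} treats
rational closure (Theorem~7 there). Appendix~\ref{app:prob} treats
probabilistic models (Theorems~10 and~11 there).

\section{Rational relations and normal worlds}
\label{sec:rel}

\subsection{Rational relations}

Let $\cL$ be the set of propositional formulas over an arbitrary set of
variables. It is \emph{logically finite} if that set is finite. A
\emph{world} is a truth assignment. An \emph{assertion} is a pair of
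formulas, written $\alpha\NI\beta$, with \emph{antecedent} $\alpha$. A binary
relation on $\cL$ is thus a set of assertions.

\begin{definition}
A relation $\NI$ on $\cL$ is \emph{rational} iff it obeys the following
rules.
\begin{description}
\item[Reflexivity.] $\alpha\NI\alpha$.
\item[Left Logical Equivalence.] If $\models\alpha\leftrightarrow\beta$ and
  $\alpha\NI\gamma$, then $\beta\NI\gamma$.
\item[Right Weakening.] If $\alpha\NI\beta$ and $\models\beta\to\gamma$,
  then $\alpha\NI\gamma$.
\item[And.] If $\alpha\NI\beta$ and $\alpha\NI\gamma$, then
  $\alpha\NI\beta\wedge\gamma$.
\item[Or.] If $\alpha\NI\gamma$ and $\beta\NI\gamma$, then
  $\alpha\vee\beta\NI\gamma$.
\item[Cautious Monotonicity.] If $\alpha\NI\gamma$ and $\alpha\NI\beta$,
  then $\alpha\wedge\beta\NI\gamma$.
\item[Rational Monotonicity.] If $\alpha\NI\gamma$ and
  $\alpha\notNI\neg\beta$, then $\alpha\wedge\beta\NI\gamma$.
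\end{description}
\end{definition}

We shall use Left Logical Equivalence without mention.

\subsection{Normal worlds}

Fix a rational relation. As in~\cite{KLM}, a world is \emph{normal} for
$\alpha$ iff it satisfies every $\beta$ such that $\alpha\NI\beta$. Let
$N(\alpha)$ be the set of these worlds. By Reflexivity they all satisfy
$\alpha$. The following elementary facts are all that the completeness proof
needs from the rules.

\begin{lemma}
\label{le:normal}
\leavevmode
\begin{enumerate}
\item $\alpha\NI\beta$ iff every world of $N(\alpha)$ satisfies $\beta$.
\item If $\alpha\NI\beta$, then $\alpha\vee\gamma\NI\alpha\to\beta$. Hence
  a world of $N(\alpha\vee\gamma)$ that satisfies $\alpha$ is in
  $N(\alpha)$.
\item If some world of $N(\gamma)$ satisfies $\alpha$, then
  $\emptyset\neq N(\alpha)\subseteq N(\alpha\vee\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If every world of $N(\alpha)$ satisfies $\beta$, then by compactness
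$\beta$ follows classically from finitely many $\beta_i$ with
$\alpha\NI\beta_i$. Reflexivity, And and Right Weakening give
$\alpha\NI\beta$. The converse holds by definition.

(2) By (1) we have $\alpha\NI\alpha\to\beta$ and
$\neg\alpha\wedge\gamma\NI\alpha\to\beta$. Apply Or.

(3) If $\alpha\vee\gamma\NI\neg\alpha$, then $\alpha\vee\gamma\NI\gamma$
by~(1), and Cautious Monotonicity gives $\gamma\NI\neg\alpha$, against the
hypothesis. So $\alpha\vee\gamma\notNI\neg\alpha$. By (1) and (2),
$N(\alpha)$ is not empty. By Rational Monotonicity,
$\alpha\vee\gamma\NI\beta$ implies $\alpha\NI\beta$, so
$N(\alpha)\subseteq N(\alpha\vee\gamma)$.
\end{proof}

\section{Ranked models and the representation theorem}
\label{sec:rep}

\subsection{Introduction}

We recall the models and the usual soundness argument in
Section~\ref{sub:models}. Completeness is proved in Section~\ref{sub:rank},
and earlier proofs are discussed in Section~\ref{sub:compare}.

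\subsection{Ranked models}
\label{sub:models}

Consider a triple $W=\langle V,l,\prec\rangle$, where $V$ is a possibly
empty set of \emph{states}, $l$ labels each state by a world, and $\prec$ is
a strict partial order on $V$. A state satisfies the formulas true in its
label, and $\widehat\alpha$ is the set of states satisfying $\alpha$.

\begin{definition}
$W$ is a \emph{preferential model} iff it is \emph{smooth}: for all $\alpha$,
each state of $\widehat\alpha$ is equal to or above a minimal state of
$\widehat\alpha$. It is a \emph{ranked model} iff, in addition, there is a
map $r$ from $V$ to a totally ordered set such that $s\prec t$ iff
$r(s)<r(t)$. The model \emph{satisfies} $\alpha\NI\beta$ iff all minimal
states of $\widehat\alpha$ satisfy $\beta$. The relation it \emph{defines} is
the set of assertions it satisfies.
\end{definition}

For an order given by such a map $r$, smoothness says that $r$ attains a
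minimum on every nonempty $\widehat\alpha$.

\begin{lemma}
\label{le:sound}
Every ranked model defines a rational relation.
\end{lemma}

\begin{proof}
The first four rules are immediate. For Or, a minimal state of
$\widehat\alpha\cup\widehat\beta$ is minimal in whichever of the two sets
contains it. The two monotonicity rules are trivial if $\widehat\alpha$ is
empty. Otherwise, either of the hypotheses $\alpha\NI\beta$ and
$\alpha\notNI\neg\beta$ provides a minimal state of $\widehat\alpha$ that
satisfies $\beta$. All minimal states of $\widehat{\alpha\wedge\beta}$ have
the rank of that state. They are therefore minimal in $\widehat\alpha$ and
satisfy $\gamma$.
\end{proof}

\subsection{The rank of a world}
\label{sub:rank}

Given a rational relation, let $V$ be the set of worlds that are normal for
some formula. For $m\in V$ put
\[
D(m)=\{\delta\in\cL \mid m\in N(\delta\vee\gamma)
       \text{ for some }\gamma\in\cL\}.
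\]

\begin{lemma}
\label{le:key}
Suppose $n\in V$ satisfies $\alpha$. Then $N(\alpha)\neq\emptyset$, and for
every $m\in N(\alpha)$ we have $D(n)\subseteq D(m)$, with equality iff
$n\in N(\alpha)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:normal}(3), $N(\alpha)$ is not empty, and
$n\in N(\delta\vee\gamma)$ implies $m\in N(\delta\vee\gamma\vee\alpha)$.
Thus $D(n)\subseteq D(m)$. If $n\in N(\alpha)$, exchanging $m$ and $n$ gives
equality. Conversely, $\alpha\in D(m)$, so equality gives $\alpha\in D(n)$,
and then $n\in N(\alpha)$ by Lemma~\ref{le:normal}(2).
\end{proof}

\begin{theorem}[Lehmann and Magidor]
\label{th:rep}
A relation on $\cL$ is rational iff some ranked model defines it. The model
may be chosen with distinct labels on distinct states, and is then finite if
$\cL$ is logically finite.
\end{theorem}

\begin{proof}
One direction is Lemma~\ref{le:sound}. For the other, well-order $\cL$ and
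order its subsets lexicographically: $X<Y$ iff the first formula on which
they differ belongs to $X$. In this total order every set precedes its proper
subsets. Take $V$ as the set of states, label each world by itself, and rank
$m$ by $D(m)$.

We have $N(\alpha)\subseteq\widehat\alpha$. By Lemma~\ref{le:key}, if
$\widehat\alpha$ is not empty, the rank attains a minimum on it, and does so
exactly at the worlds of $N(\alpha)$. So the model is smooth, and
$N(\alpha)$ is the set of minimal states of $\widehat\alpha$ for every
$\alpha$. By Lemma~\ref{le:normal}(1), the model defines the given relation.
\end{proof}

The proof works with any map into a total order that strictly reverses proper
inclusion. If $\cL=\{\varphi_0,\varphi_1,\dots\}$ is countable, we may
therefore use the real numbers
\begin{equation}
\label{eq:real}
r(m)=\sum_{\varphi_i\notin D(m)}2^{-i}
\end{equation}
as ranks.

\subsection{Comparison with earlier proofs}
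\label{sub:compare}

Lehmann and Magidor compare consistent formulas by their degree of
exceptionality. They prove this comparison transitive and total, pass to
equivalence classes, and take as states pairs of a world and a formula. They
then characterize the minimal states, verify smoothness, and show that
minimal states carry normal worlds. This takes five derived rules and an
appendix of nine lemmas. G\"ardenfors and Makinson~\cite{GM} and
Georgatos~\cite{Geo} also work through orderings of formulas.
Freund~\cite{Freund} and Pino P\'erez and Uzc\'ategui~\cite{PU} obtain the
theorem within treatments of wider classes of relations, by ordering the
normal worlds and verifying the properties of that order. Models with
distinct labels are already found there.

The closest argument comes from the theory of choice. Parts (2) and (3) of
Lemma~\ref{le:normal} are a form of Arrow's condition~\cite{Arrow}. The use
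of unions of choice problems, and the device of extending a partial
comparison to a total one, belong to the work on revealed preference of
Richter~\cite{Richter} and Hansson~\cite{Hansson}.
Schlechta~\cite[Proposition~4.9]{Schlechta} uses both to build ranked
structures. On that route one declares a chosen alternative at least as good
as its competitors. One proves that this relation is transitive, proves
separately that a rejected competitor is strictly worse, and extends the
relation to a total preorder that preserves strict comparisons. The
proposition assumes nonempty choices, so its application to all rational
relations also requires a translation of the rules and a treatment of the
satisfiable formulas $\alpha$ with $\alpha\NI\false$.

Our inclusion $D(n)\subseteq D(m)$ is the counterpart of the transitivity
step. The saving comes from recording formulas in $D(m)$ rather than
competing worlds. The formula $\alpha$ itself then witnesses that the
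inclusion is strict, so no second argument with unions is needed. The ranks
are sets, so a lexicographic order fixed in advance replaces the extension
lemma for preorders. Formulas with $\alpha\NI\false$ and logically finite
languages require no separate treatment.

\section{The rational closure of a knowledge base}
\label{sec:clos}

\subsection{Introduction}

A \emph{knowledge base} is any set $\bK$ of assertions. Its rational closure
is defined in~\cite{LM} by a comparison between its rational extensions. We
recall the definitions and then show that one explicit assertion, built in
Lemma~\ref{le:witness}, settles both halves of that comparison.

\subsection{The rank of a formula}

A knowledge base $C$ \emph{preferentially entails} the assertions that hold
in all preferential models of $C$. A formula $\alpha$ is \emph{exceptional}
for $C$ iff $C$ preferentially entails $\true\NI\neg\alpha$. Put $C_0=\bK$,
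let $C_{\tau+1}$ consist of the assertions of $C_\tau$ whose antecedents are
exceptional for $C_\tau$, and take intersections at limit ordinals.

\begin{definition}
The \emph{rank} $\rk(\alpha)$ is the least ordinal $\tau$ such that $\alpha$
is not exceptional for $C_\tau$. If there is none, $\rk(\alpha)=\infty$, a
value above all ordinals. The base $\bK$ is \emph{admissible} iff it
preferentially entails $\alpha\NI\false$ whenever $\rk(\alpha)=\infty$.
\end{definition}

By induction on $\tau$, an assertion of $\bK$ belongs to $C_\tau$ iff its
antecedent has rank at least $\tau$. Let $M(C)$ be the set of worlds
satisfying $\gamma\to\delta$ for every $\gamma\NI\delta$ in $C$, and let
\[
S=\{\alpha\NI\beta \mid \rk(\alpha)<\rk(\alpha\wedge\neg\beta)
     \text{ or }\rk(\alpha)=\infty\}.
\]

\begin{lemma}
\label{le:S}
The rank of $\alpha$ is the least $\tau$ such that some world of $M(C_\tau)$
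satisfies $\alpha$, or $\infty$ if there is none. The relation $S$ is a
rational extension of $\bK$.
\end{lemma}

\begin{proof}
A world of $M(C)$ is a one-state model of $C$. Conversely, a minimal state of
a model of $C$ is minimal in every $\widehat\gamma$ that contains it, so its
label is in $M(C)$. Thus $\alpha$ is exceptional for $C$ iff no world of
$M(C)$ satisfies it. This proves the first claim.

Now rank each world of $\bigcup_\tau M(C_\tau)$ by the first $\tau$ at which
it appears. Ordinal ranks ensure smoothness, and the least rank in a nonempty
$\widehat\alpha$ is $\rk(\alpha)$. This model defines $S$, which is therefore
rational. If $\gamma\NI\delta$ is in $\bK$ and $\rk(\gamma)=\tau<\infty$,
then it is in $C_\tau$. The minimal states of $\widehat\gamma$ lie in
$M(C_\tau)$ and so satisfy $\delta$. Hence $\bK\subseteq S$.
\end{proof}

In particular, the rank of a disjunction is the least rank of a disjunct.

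\subsection{Ordering rational relations}

Write $\alpha<_R\beta$ when $\alpha\vee\beta\NI\neg\beta$ belongs to $R$.

\begin{definition}
\label{def:pref}
A rational relation $Q$ is \emph{preferable} to a rational relation $R$ iff
\begin{enumerate}
\item there is $\alpha\NI\beta$ in $R-Q$ such that no $\gamma\NI\delta$ in
  $Q-R$ has $\gamma<_Q\alpha$, and
\item for every $\gamma\NI\delta$ in $Q-R$ there is $\sigma\NI\eta$ in $R-Q$
  with $\sigma<_R\gamma$.
\end{enumerate}
A \emph{rational closure} of $\bK$ is a rational extension of $\bK$ that is
preferable to every other one.
\end{definition}

Condition 1 for $(Q,R)$ is the negation of Condition 2 for $(R,Q)$. So two
relations cannot each be preferable to the other, and $\bK$ has at most one
rational closure.

\subsection{The closure of an admissible base}

\begin{lemma}
\label{le:witness}
Let $R$ be a rational extension of an admissible base $\bK$, and let
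$\gamma\NI\delta$ be in $S-R$. There is a formula $\sigma$ such that
$\sigma\NI\neg\gamma$ is in $R-S$, $\sigma<_R\gamma$, and
$\rk(\sigma)=\rk(\gamma)$.
\end{lemma}

\begin{proof}
By Theorem~\ref{th:rep}, $R$ contains everything that $\bK$ preferentially
entails. It does not contain $\gamma\NI\false$, so by admissibility
$\tau=\rk(\gamma)$ is an ordinal. Since $\gamma\NI\delta$ is in $S$, all
worlds of $M(C_\tau)$ satisfy $\gamma\to\delta$. By compactness there are
assertions $\gamma_i\NI\delta_i$ in $C_\tau$, $1\leq i\leq k$ (possibly
$k=0$), such that the formulas $\gamma_i\to\delta_i$ together imply
$\gamma\to\delta$. Put
\[
\sigma=\gamma\vee\gamma_1\vee\dots\vee\gamma_k .
\]
By Lemma~\ref{le:normal}(2), $R$ contains each
$\sigma\NI\gamma_i\to\delta_i$, and hence $\sigma\NI\gamma\to\delta$. It must
contain $\sigma\NI\neg\gamma$: otherwise Rational Monotonicity would give
$\gamma\NI\gamma\to\delta$, and so $\gamma\NI\delta$. As $\sigma\vee\gamma$
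is equivalent to $\sigma$, we get $\sigma<_R\gamma$. Finally, each $\gamma_i$
has rank at least $\tau$. Thus $\sigma$ and $\sigma\wedge\gamma$ both have
rank $\tau$, and $\sigma\NI\neg\gamma$ is not in $S$.
\end{proof}

\begin{theorem}[Lehmann and Magidor]
\label{th:clos}
If $\bK$ is admissible, its rational closure exists and is $S$.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:S}, $S$ is a rational extension of $\bK$. Let $R$ be another
one. Lemma~\ref{le:witness} gives Condition 2 for $(S,R)$ and, since
$R\neq S$, shows that $R-S$ is not empty. Choose $\alpha\NI\beta$ in $R-S$
with $\rk(\alpha)$ least. By the definition of $S$, this rank is an ordinal.
If $\gamma\NI\delta$ is in $S-R$, then $\rk(\gamma)\geq\rk(\alpha)$ by
Lemma~\ref{le:witness}. So $\gamma\vee\alpha$ has the same rank as $\alpha$,
and $\gamma<_S\alpha$ fails. This is Condition 1.
\end{proof}

\begin{corollary}
Every finite knowledge base is admissible, and so has a rational closure.
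\end{corollary}

\begin{proof}
Let $C$ be the final value of the sequence $C_\tau$, and let
$\rk(\alpha)=\infty$. Let $\sigma$ be the disjunction of $\alpha$ and the
antecedents of $C$. All these formulas are exceptional for $C$, so no world
of $M(C)$ satisfies $\sigma$. In a preferential model of $\bK$, a minimal
state of $\widehat\sigma$ would be minimal for each antecedent of $C$ that it
satisfies, so its label would be in $M(C)$. By smoothness $\widehat\sigma$ is
empty, and the model satisfies $\alpha\NI\false$.
\end{proof}

\subsection{Comparison with earlier work}

The facts in Lemma~\ref{le:S} are from~\cite{LM}. For finite bases, the model
in its proof is Pearl's ranking~\cite{Pearl}. Disjoining antecedents while
conjoining material implications is Adams' quasi-conjunction~\cite{Adams},
which~\cite{LM} also uses in studying complexity. Here it supplies the
assertion demanded by Definition~\ref{def:pref}. This replaces the enlargement
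and truncation of a model of $R$, and the accompanying case distinctions, in
the original proof. Transitivity of preference, which has a long proof
in~\cite{LM}, is not needed for Theorem~\ref{th:clos}, and we do not reprove
it. Other descriptions of the closure are given by Booth and
Paris~\cite{BP}, for finite languages, and by Giordano, Gliozzi, Olivetti and
Pozzato~\cite{GGOP}, in terms of minimal models.

\section{Conclusion}

A rational relation ranks each of its normal worlds $m$ by the set $D(m)$.
This gives the representation theorem with no assumption of countability,
well-foundedness or preservation of consistency. The closure theorem rests on
the same step as Lemma~\ref{le:normal}: weaken an antecedent to a
disjunction, and return to it by Rational Monotonicity.

\appendix
\section{Non-standard probabilistic semantics}
\label{app:prob}

\subsection{Introduction}

Lehmann and Magidor obtain probabilistic models from weights $2^{-i}$ and
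powers of an infinitesimal, using finite approximations, overspill and
hyperfinite sums. Satoh~\cite{Satoh} uses one-parameter families of ordinary
probabilities. With the real ranks~(\ref{eq:real}) as exponents, one series
combines these ideas.

Fix any non-standard model of analysis $\mathbb{R}^*$~\cite{Robinson} and a
positive infinitesimal $\varepsilon$ in it. We use the transfer principle in
the following form. Each $f:(0,1)\to\mathbb{R}$ has a value
$f^*(\varepsilon)\in\mathbb{R}^*$. This assignment fixes constants and
preserves field operations and those inequalities, strict or weak, that hold
for all sufficiently small $t>0$. In particular, if $f(t)\to a$ as $t\to0$,
then $f^*(\varepsilon)-a$ is infinitesimal. We count $0$ as infinitesimal.

\subsection{Probabilistic models and their relations}

\begin{definition}
A \emph{probabilistic model} is a nonempty set $X$ of worlds with a finitely
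additive $\mathbb{R}^*$-valued probability $\Pr$, defined on an algebra that
contains the sets $[\alpha]=\{m\in X\mid m\models\alpha\}$. Write
$\Pr(\alpha)$ for $\Pr([\alpha])$. The model is \emph{neat} iff
$\Pr(\alpha)=0$ implies $[\alpha]=\emptyset$. It satisfies $\alpha\NI\beta$
iff $\Pr(\alpha)=0$ or $\Pr(\neg\beta\mid\alpha)$ is infinitesimal.
\end{definition}

No such model satisfies $\true\NI\false$. Relations containing that assertion
must therefore be excluded below, a proviso left unstated in~\cite{LM}.

\begin{theorem}[Lehmann and Magidor]
Every probabilistic model defines a rational relation. If $\cL$ is countable,
every rational relation with $\true\notNI\false$ is defined by a neat
probabilistic model.
\end{theorem}

\begin{proof}
A model satisfies $\alpha\NI\beta$ iff
$\Pr(\alpha\wedge\neg\beta)\leq e\Pr(\alpha)$ for all real $e>0$. The first
five rules follow from monotonicity and subadditivity of $\Pr$. Either of
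$\alpha\NI\beta$ and $\alpha\notNI\neg\beta$ gives a real $a>0$ with
$\Pr(\alpha\wedge\beta)\geq a\Pr(\alpha)$. If also $\alpha\NI\gamma$, then
$\Pr(\alpha\wedge\beta\wedge\neg\gamma)\leq(e/a)\Pr(\alpha\wedge\beta)$ for
all real $e>0$. This proves both monotonicity rules.

For the second claim, choose for each pair with $\alpha\notNI\beta$ a world
of $N(\alpha)$ that falsifies $\beta$. These worlds form a nonempty countable
set $X=\{m_0,m_1,\dots\}$, listed with repetitions if necessary. With $r$ as
in~(\ref{eq:real}), put
\[
w_A(t)=\sum_{i:\,m_i\in A}2^{-i}\,t^{\,r(m_i)},
\qquad
\Pr(A)=\frac{w_A^*(\varepsilon)}{w_X^*(\varepsilon)}
\qquad(A\subseteq X,\ 0<t<1).
\]
By transfer, $\Pr$ is a finitely additive probability that is positive on
nonempty sets. So the model is neat.

If $[\alpha]$ is empty, the model satisfies every $\alpha\NI\beta$, and by
the choice of $X$ the relation contains every $\alpha\NI\beta$. Otherwise, by
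Lemma~\ref{le:key}, $N(\alpha)$ is not empty, $r$ has a constant value $c$ on
it, and $r>c$ on $[\alpha]-N(\alpha)$. For $A\subseteq[\alpha]$, dominated
convergence gives
\[
\lim_{t\to0}t^{-c}w_A(t)=\sum_{i:\,m_i\in A\cap N(\alpha)}2^{-i}.
\]
For $A=[\alpha]$ this limit is positive, because $\alpha\notNI\false$. For
$A=[\alpha\wedge\neg\beta]$ it is zero iff $\alpha\NI\beta$. Taking the
quotient, $\Pr(\neg\beta\mid\alpha)$ is infinitesimal iff $\alpha\NI\beta$.
\end{proof}

\end{document}
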